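# A Matroid Dichotomy for Permanent Deadlock Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In permanent deadlock resolution, we kill a cheapest set of processes so that the survivors finish under every schedule. Jain, Hajiaghayi and Talwar approximated this problem for AND requests and left the general case open. We study it for arbitrary monotone demand functions, assuming that locks are exclusive and that requests stay pending until the demand is met.

We show that the dividing line is given by matroids. If the unsatisfying sets of every demand function form a matroid, then freedom from deadlock under all schedules can be tested in polynomial time. For any single demand function without this property, the test is coNP-complete. Moreover, the resolution problem is then $\Sigma_2^p$-hard to approximate within $n^{1-\epsilon}$, even with unit weights.

For AND and OR requests, we show that the problem is equivalent to generalized deadlock resolution, up to a polynomial change in size. We give an $n_o+O(\log N\log\log N)$ approximation, where $n_o$ is the number of OR processes and $N$ is the instance size. Finally, we show that the natural LP for generalized deadlock resolution has integrality gap $\Theta(n)$, which answers another question of the same authors.

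## 1 Introduction

Suppose that the dining philosophers become particular about their cutlery. At one table, each of them will eat with a fork and a knife, or else with a spoon. At another, each needs a fork, together with either a knife or a spoon. A waiter hands out the requested pieces in any order he likes, and nobody returns a piece before eating. The host wants to send a few guests home so that the others are sure to eat. The two tables look alike, but the host faces very different tasks. At the first, she can check a proposed guest list in polynomial time. At the second, checking is coNP-complete. Even with a SAT oracle, she can do little better than send everybody home, unless the polynomial hierarchy collapses.

In a database, the guests are processes, the cutlery consists of locks, and the waiter is the scheduler. The needs of a process are described by a monotone Boolean *demand function*. Common examples are AND (a writer needs every copy of an item), OR (a reader needs one copy), and the $k$-out-of-$m$ requests of Bracha and Toueg [2].

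Jain, Hajiaghayi and Talwar [8] introduced two minimum cost problems in this setting. In *generalized deadlock resolution* (GDR), the demands are ANDs and ORs, and the survivors must finish under *some* schedule. In *permanent deadlock resolution* (PDR), they must finish under *every* schedule. For GDR, they proved hardness by a reduction from directed Steiner tree. They also gave algorithms for instances with few AND nodes or few OR nodes. For PDR, they gave a polylogarithmic approximation when all demands are ANDs. They left open the approximability of PDR in general, and the integrality gap of the natural LP for GDR.

When we choose the schedule, a complicated demand can be broken into AND and OR subprocesses. Against an adversary this fails, because what matters is which resources a process can hold *without* being satisfied. The structure of these sets is the subject of this paper.

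### 1.1 Our Results

Call a demand function *matroidal* if its unsatisfying sets are the independent sets of a matroid. AND, OR, $k$-out-of-$m$ and $(a\wedge b)\vee c$ are matroidal, while $a\wedge(b\vee c)$ is not. All results on PDR use the model of Section 2, with exclusive locks and pending requests.

Our main result (Theorem 1) is a dichotomy. For matroidal demands, matroid partition decides whether some schedule deadlocks. Every other demand function, used on its own, makes this question NP-complete. In that case PDR has no polynomial time approximation with any ratio, unless P = NP. An NP oracle gives the trivial ratio $n$, where $n$ is the number of processes. It cannot give $n^{1-\epsilon}$ unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$.

For readers and writers, we give reductions in both directions between PDR and GDR that preserve cost. We also give an $n_o+O(\log N\log\log N)$ approximation. This applies to GDR too, where the bound in [8] has the *product* of $n_o$ and a polylogarithmic factor. If no locks are held initially and all demands are thresholds of at most $k$, we obtain an $O(\log k)$ approximation.

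We show that the natural LP for GDR has gap $\Theta(n)$, even with unit weights and bounded degrees. With general weights, the gap is polynomial already for one OR node.

Among earlier tests for deadlock freedom, the closest is that of Kameda [9], who used network flows for resources with several interchangeable units. Yannakakis [15] proved hardness for transactions that lock in prescribed orders. Our dichotomy resembles Feder's theorem [4], in which a constraint that violates an exchange axiom can simulate fan-out. The use of dispersers to create gaps for $\Sigma_2^p$ minimization problems is due to Umans [13], and our hardness proof builds on that idea.

## 2 Problem Definition and Preliminary Results

A *system* consists of resources and $n$ processes. Process $p$ has a weight $w_p\ge0$, initially holds some resources, and wants a set $W(p)$ of other resources. Each resource has at most one holder. Process $p$ also has a nonconstant monotone demand function $f_p$ on the subsets of $W(p)$. We write $W(U)=\bigcup_{p\in U}W(p)$, and $N$ for the size of the system. A process with an AND demand is a *writer*, and one with an OR demand is a *reader*.

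In one step, an unfinished process acquires a free resource that it wants. As soon as its acquired set satisfies its demand, it finishes and releases everything it holds. Until then, all its requests stay pending. The system is *adversarially schedulable* if every maximal sequence of steps finishes every process. Killing a process removes it and frees its resources. PDR asks for a minimum weight set of processes whose killing makes the system adversarially schedulable.

An instance of GDR is a digraph of weighted AND nodes and OR nodes, in which each OR node has a successor. A nonempty set of nodes is *deadlocked* if it contains some successor of each of its AND nodes and all successors of each of its OR nodes. GDR asks for a minimum weight set meeting every deadlocked set. An infinite weight stands for a number larger than the sum of all the finite ones.

**Theorem 1.** *Let $\mathcal F$ be a finite set of demand functions, each depending on all its arguments. Consider systems whose demands come from $\mathcal F$.*

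1. *If $\mathcal F$ contains only ORs, then PDR is solvable in polynomial time.*
2. *If $\mathcal F$ contains only ANDs, then PDR has an $O(\log N\log\log N)$ approximation.*
3. *If neither case holds but all functions in $\mathcal F$ are matroidal, then adversarial schedulability is in P. Moreover, GDR reduces to PDR by a polynomial time reduction that preserves cost.*
4. *If some function in $\mathcal F$ is not matroidal, then adversarial schedulability is coNP-complete. For every $\epsilon>0$, PDR with unit weights is $\Sigma_2^p$-hard to approximate within $n^{1-\epsilon}$.*

Part 1 is easy, and part 2 is Theorem 9 of [8]. Part 3 follows from Theorem 2 and Proposition 2. Part 4 is Theorem 3.

We begin by removing schedules from the problem. For a set $U$ of processes, let $R(U)$ consist of the resources in $W(U)$ that are not initially held by a member of $U$.

**Definition 1.** A nonempty set $U$ of processes is a *trap* if each resource in $R(U)$ can be assigned to a member of $U$ that wants it, so that no member is satisfied by the set assigned to it.

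**Lemma 1.** *A system is adversarially schedulable if and only if it has no trap.*

*Proof.* Suppose that a maximal sequence of steps leaves a nonempty set $U$ unfinished. No resource in $W(U)$ is free at the end. Hence each resource in $R(U)$ has been acquired by a member of $U$. The acquired sets show that $U$ is a trap.

Conversely, fix a trap $U$ and its assignment. Allow members of $U$ to acquire only the resources assigned to them, and allow the other processes any step. Continue until no allowed step remains. No member of $U$ has finished, so the initial holdings of $U$ are still held. No resource of $R(U)$ is free, since its assignee could acquire it. Thus no step at all is possible. □

Whether $U$ is a trap does not depend on the processes outside $U$. Hence *the solutions of PDR are exactly the sets that meet every trap*.

### 2.1 Some Special Cases

If all processes are readers, then $U$ is a trap exactly when $R(U)=\emptyset$. Draw an arc from each reader to the holders of the resources it wants. The minimal traps are the sink components of this digraph whose members want no free resource. They are disjoint, so we kill the cheapest member of each. This proves part 1 of Theorem 1.

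GDR is a special case of PDR. For each arc $(u,v)$, create a resource held by $v$ and wanted only by $u$. An AND node without successors wants a free resource of its own. The traps are then exactly the deadlocked sets. There is also a reduction in the other direction.

**Proposition 1.** *PDR for readers and writers reduces to GDR by a polynomial time reduction that preserves cost.*

*Proof.* We use the following nodes. Only the process nodes have finite weight.

- Each process $p$ is a node of its own type and weight. Its successors are the nodes $A(p,r)$ for $r\in W(p)$.
- $A(p,r)$ is an AND node. Its successors are the holder of $r$, if any, and the nodes $B(q,r)$ for the writers $q\ne p$ that want $r$.
- $B(q,r)$ is an OR node with successors $q$ and $C(q,r)$.
- $C(q,r)$ is an AND node with successors $A(q,r')$ for $r'\in W(q)\setminus\{r\}$.

We claim that the traps are exactly the sets of process nodes of deadlocked sets.

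Let $U$ be a trap. Add $A(p,r)$ whenever $p\in U$ and $r\in W(p)$ is not assigned to $p$. Add $B(q,r)$ and $C(q,r)$ whenever $r$ is assigned to $q$. Readers are assigned nothing, and every writer misses a resource. Hence the resulting set is deadlocked.

Conversely, let $D$ be deadlocked and let $U$ be its set of process nodes. Following successors shows that $U\ne\emptyset$. Let $\Gamma$ be the bipartite graph on all resources and the writers in $U$, in which each writer is joined to the resources it wants.

If $A(p,r)\in D$, then following successors in $D$ gives a walk in $\Gamma$ from $r$ that never backtracks. The walk either reaches a resource held by $U$ or continues forever. Thus the component of $r$ contains such a resource or a cycle. This conclusion holds for every resource wanted by a reader in $U$. It holds for one resource of each writer in $U$, and hence for all its resources.

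Orient each such component toward its resources held by $U$, or else toward and around a cycle. Every vertex other than a resource held by $U$ thereby picks an incident edge, and no edge is picked twice. Assign each resource to the writer at the other end of its edge. Each writer misses the resource at the other end of its own edge, so $U$ is a trap. □

### 2.2 Matroidal Demands

**Theorem 2.** *If all demands are matroidal and can be evaluated in polynomial time, then adversarial schedulability can be tested in polynomial time. The arities need not be bounded.*

*Proof.* We maintain a set $U$ containing every trap, starting with all processes. If $U$ is empty, there is no trap.

Otherwise, find a largest $X\subseteq R(U)$ that can be assigned to members of $U$ without satisfying any of them. This is the matroid partition problem, which is solvable in polynomial time with independence oracles [12, Chapter 42]. If $X=R(U)$, then $U$ is a trap. If not, choose $r\in R(U)\setminus X$, remove from $U$ every process that wants $r$, and repeat.

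We must show that no trap $T\subseteq U$ has $r\in W(T)$. Suppose that one does. The assignment for $T$ covers $R(T)\supseteq W(T)\cap R(U)$. Give the members of $T$ their sets from that assignment, restricted to $R(U)$. Give the other members of $U$ their sets from the assignment of $X$, with $W(T)$ removed.

These sets are disjoint, and nobody is satisfied. The resources in $X\setminus W(T)$ remain assigned, since their assignees lie outside $T$. All of $W(T)\cap R(U)$ is assigned as well. Thus we have assigned $X\cup\{r\}$, contradicting the choice of $X$. □

Any schedulability test gives an $n$-approximation: kill processes in order of increasing weight until the test succeeds. Every solution must kill a process at least as heavy as the last one killed.

## 3 Hardness Results and Natural LP

**Theorem 3.** *Let $f$ be any demand function that is not matroidal, and consider systems in which every demand is $f$. Adversarial schedulability is coNP-complete. For every $\epsilon>0$, PDR with unit weights is $\Sigma_2^p$-hard to approximate within $n^{1-\epsilon}$.*

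We first show that copies of $f$ can simulate a node that stays blocked when a given formula is satisfiable. We then connect such nodes to create the gap.

### 3.1 Simulating Satisfiability

**Lemma 2.** *If $f$ is not matroidal, then fixing all but three of its arguments gives $a\wedge(b\vee c)$.*

*Proof.* Call an unsatisfying set independent. There are independent sets $I,J$ with $|J|=|I|+1$ such that no element of $J\setminus I$ can be added to $I$. Choose them with $|I\setminus J|$ as small as possible. This difference is nonempty, so pick $a\in I\setminus J$.

Suppose that $|I\setminus J|\ge2$. Apply minimality to $I-a$ and $J-j$, for any $j\in J\setminus I$. It gives an independent set $I-a+b$ with $b\in J\setminus I$. Apply it again to this set and $J$. It gives an independent set $J'=I-a+b+c$ with $c\in J\setminus I$. Now $I,J'$ violate exchange and $|I\setminus J'|=1$, a contradiction.

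Thus $I=C+a$ and $J=C+b+c$ for some $C$. Both sets are unsatisfying, while $C+a+b$ and $C+a+c$ are satisfying. Fix the arguments in $C$ to 1 and those outside $I\cup J$ to 0. □

**Definition 2.** In a *network*, each node $z$ has a CNF formula $\varphi_z$. The formula has private variables, and input variables $s_v$ indexed by other nodes $v$. Input variables occur only positively. A nonempty set $D$ of nodes is *stuck* if, for every $z\in D$, the formula $\varphi_z$ is satisfiable when $s_v=1$ exactly for $v\in D$.

**Lemma 3.** *Let $f$ be nonmatroidal. From a network we can construct, in polynomial time, a system of linear size in which every demand is $f$. The minimum number of processes meeting all traps equals the minimum number of nodes meeting all stuck sets.*

*Proof.* We first normalize the formulas. Duplicate the clauses, so that each formula has at least two clauses and each variable has at least two occurrences. Replace the occurrences of each private variable by separate copies, joined in a cycle of implications. Negate copies where needed. Each private variable now occurs once positively and twice negatively.

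We build a gadget for each node $z$. It has a *head* process, also called $z$, and one free resource $\kappa$ for each clause. Its other processes are listed below. Each symbol $\zeta$ denotes a new resource, held by $z$ and wanted only by the process in question.

- For each private variable, a *chooser* has demand $a\wedge(b\vee c)$. Here $a,b,c$ are new free resources, called *ports*. Port $a$ belongs to the positive occurrence, and $b,c$ belong to the negative ones.
- For each port $\pi$ whose occurrence is in clause $\kappa$, a *relay* has demand $\pi\wedge(\kappa\vee\zeta)$.
- For each occurrence of $s_v$ in a clause $\kappa$, a *helper* has demand $\kappa\wedge(\iota\vee\zeta)$. Here $\iota$ is a new resource held by the head $v$.
- There is a chain of *checkers*, each with demand $\alpha\wedge(\beta\vee\kappa)$ for a new free resource $\alpha$. For the first checker, $\beta$ and $\kappa$ are the first two clause resources. For each later one, $\kappa$ is the next clause resource, and $\beta$ is a new resource held by the previous checker.

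We implement these demands with $f$ using Lemma 2. An argument fixed to 1 becomes a new free resource. An argument fixed to 0 becomes a new resource held by $z$. The head has demand $f$ on new resources, all held by the last checker.

We use one observation repeatedly. If a member of a trap is the only process wanting some resource, then that resource is either held by the trap or assigned to that member. In particular, members receive all their arguments fixed to 1. By monotonicity, their assigned sets must falsify the three-variable demands above.

*A trap $U$ that meets the gadget contains its head.* Suppose that $z\notin U$. A relay or helper in $U$ receives its $\zeta$, so it cannot receive its first argument. A chooser in $U$ would therefore receive all three ports, so $U$ contains no chooser. No port can now be assigned, so $U$ contains no relay. A checker in $U$ receives its $\alpha$, so it cannot receive a clause resource. Thus no clause resource can be assigned, and $U$ contains no helper or checker either.

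*The heads in a trap $U$ form a stuck set.* There is at least one head in $U$. If $z\in U$, then the last checker is in $U$. A checker cannot receive its $\beta$, so all the checkers are in $U$. Hence every clause resource is assigned, and its assignee is a helper or a relay.

Set a private variable to true exactly when its chooser receives port $a$. A helper that receives $\kappa$ cannot receive $\iota$, so the corresponding head $v$ is in $U$. A relay that receives $\kappa$ cannot receive its port, so the chooser receives that port. The corresponding literal is true, because a chooser cannot receive $a$ together with $b$ or $c$. Thus $\varphi_z$ is satisfied.

*The gadgets of a stuck set $D$ together form a trap.* Take a satisfying assignment of $\varphi_z$ for each $z\in D$. Give a chooser $\{a\}$ if its variable is true, and $\{b,c\}$ otherwise. Give the remaining ports to their relays. Give each clause resource to the relay or helper of one true literal. Every other resource that needs an assignee is wanted by only one process, and we give it to that process. Nobody is satisfied. In particular, a helper receives $\iota$ only when $v\notin D$, and in that case it does not receive $\kappa$.

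If a set of nodes meets all stuck sets, their heads therefore meet all traps. If a set of processes meets all traps, the nodes whose gadgets it touches meet all stuck sets. □

A network with one node and no input variables has a stuck set exactly when its formula is satisfiable. This proves the coNP-hardness in Theorem 3. Membership in coNP follows from Lemma 1.

### 3.2 Creating the Gap

We reduce from the $\Sigma_2^p$-complete problem of deciding $\exists x\,\forall y\,\psi(x,y)$. By padding $x$, we may assume that its length $\nu$ is large and at least the size of $\psi$.

We use the expanders of Guruswami, Umans and Vadhan [6]. For each constant $\alpha>0$ and each $K\le2^\nu$, they give a bipartite graph with left side $\{0,1\}^\nu$, left degree $d=O(\nu\log K)^{1+1/\alpha}$, and right side $[M]$, where $M\le d^2K^{1+\alpha}$. Every set of $K$ left vertices has at least $K$ neighbors. Neighbors are computable in polynomial time.

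Fix a small $\alpha$. Let $K$ be a sufficiently large constant power of $\nu$ that $6\nu d\le K^\alpha$. Put $m=\nu M$, so that $K\le m\le K^{1+3\alpha}$, and identify $[m]$ with $[\nu]\times[M]$. Let $x^{(i)}$ be $x$ with all bits after the $i$th set to zero. Define
$$E(x)=\{(i,v): v\text{ is a neighbor of }x^{(i)}\}.$$
Then $|E(x)|\le\nu d$.

Given $A\subseteq[m]$ with $|A|<K$, we can list all $x$ with $E(x)\subseteq A$ in polynomial time. Indeed, for each $i$, fewer than $K$ strings have all their neighbors in $\{v:(i,v)\in A\}$. We can therefore extend prefixes one bit at a time, keeping fewer than $K$ of them after each step.

Consider the following condition on $A$:

> $|A|<K$, and for every $x$ with $E(x)\subseteq A$ there is a $y$ with $\psi(x,y)=0$.

This condition is in NP. Express it by a CNF formula of polynomial size, with variables $a_i$ for the events $i\in A$. Add the clauses $a_i\vee s_i$ for $i\in[m]$, and call the result $\Phi(s_1,\dots,s_m)$. It has two properties.

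**(Y)** If $\forall y\,\psi(x^*,y)$ holds and $s_i=0$ for all $i\in E(x^*)$, then $\Phi$ is unsatisfiable.

**(N)** If there is no such $x^*$ and fewer than $K$ of the $s_i$ are zero, then $\Phi$ is satisfiable.

The formula $\Phi$ is much larger than the gap it provides. We compensate with a product construction.

Fix a large constant $t$. The network has layers $1,\dots,2t$, each a copy of $[m]^t$. Layer $2t$ is also called layer 0. A *line in direction $j$* consists of $m$ points that differ only in coordinate $j$. For $1\le j\le t$, the formulas are as follows.

- A node $u$ of layer $j$ has formula $\Phi$. Its inputs are the nodes of layer $j-1$ on the line through $u$ in direction $j$, indexed by coordinate $j$.
- A node $u$ of layer $t+j$ has formula $s_1\vee\dots\vee s_m$. Its inputs are the nodes of layer $t+j-1$ on the line through $u$ in direction $j$.

**Claim.** *If $\exists x\,\forall y\,\psi$ is true, then at most $(\nu d)^t$ nodes suffice to meet all stuck sets.*

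*Proof.* Let $x^*$ be a witness, and choose the nodes $E(x^*)^t$ in layer 0. Suppose that a stuck set $D$ avoids them. By (Y) and induction, $D$ avoids $[m]^j\times E(x^*)^{t-j}$ in layer $j$. Thus it avoids all of layer $t$, and hence all of layers $t+1,\dots,2t$. By (Y) again, it avoids layers $1,\dots,t$. So $D$ is empty, a contradiction. □

**Claim.** *If $\exists x\,\forall y\,\psi$ is false, then at least $(K/6)^t$ nodes are needed.*

*Proof.* Let $S$ be a set of $s<(K/6)^t$ nodes. Starting from a subset $A_0$ of layer 0, define $A_1,\dots,A_{2t}$ in turn. The set $A_j$ contains the nodes of $S$ in layer $j$. For $j\le t$, it also contains the nodes with at least $K$ inputs in $A_{j-1}$. For $j>t$, it also contains those with all inputs in $A_{j-1}$.

For $j\le t$, at most $|A_{j-1}|/K$ lines contain $K$ points of $A_{j-1}$, and each contributes $m$ nodes. Hence
$$|A_t|\le(m/K)^t(|A_0|+s).\tag{1}$$

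Next we show that
$$|A_t|<(m/2)^t\quad\Longrightarrow\quad|A_{2t}|\le2^ts.\tag{2}$$
A *$j$-block* is a subset of $[m]^t$ obtained by fixing the last $t-j$ coordinates. Call it *sparse* if it contains fewer than $(m/2)^j$ points of $A_t$. Suppose that a sparse $j$-block contains $\sigma$ nodes of $S$ in layers $t+1,\dots,t+j$. We prove by induction that it contains at most $2^j\sigma$ points of $A_{t+j}$.

This is clear for $j=0$. For $j\ge1$, let $\sigma'$ count those of the $\sigma$ nodes that lie before layer $t+j$. More than $m/2$ of the $m$ sub-blocks are sparse. One of these contains at most $2\sigma'/m$ of the counted nodes, and hence at most $2^j\sigma'/m$ points of $A_{t+j-1}$. Every line of the block in direction $j$ meets this sub-block. So at most $2^j\sigma'/m$ of the lines lie entirely in $A_{t+j-1}$. The block therefore contains at most $2^j\sigma'+(\sigma-\sigma')\le2^j\sigma$ points of $A_{t+j}$. Taking $j=t$ proves (2).

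If $|A_0|\le2^ts$, then (1) gives $|A_t|\le(m/K)^t3^ts<(m/2)^t$, and (2) gives $|A_{2t}|\le2^ts$. Start with $A_0=\emptyset$ and repeatedly replace $A_0$ by $A_{2t}$. The sets only grow, so they reach a fixed point, at which these bounds still hold.

The nodes outside all the $A_j$ form a nonempty set that avoids $S$. By (N) and the definition of the $A_j$, this set is stuck. □

Now apply Lemma 3. The system has $n\le2t\,m^{t+c}$ processes, where the constant $c$ does not depend on $t$. The ratio between the bounds in the two claims is
$$\left(\frac{K}{6\nu d}\right)^t\ge K^{(1-\alpha)t}.$$
Choose $\alpha$ small and then $t$ large, so that $(1-\alpha)t>(1-\epsilon)(1+3\alpha)(t+c+1)$. The ratio then exceeds $n^{1-\epsilon}$. This completes the proof of Theorem 3. □

### 3.3 Hardness for Matroidal Demands

**Proposition 2.** *Let $\mathcal F$ be as in Theorem 1. Suppose that it contains a function that is not an OR and a function that is not an AND. Then GDR reduces to PDR over $\mathcal F$, preserving cost.*

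*Proof.* A function that is not an OR has a minimal satisfying set with at least two elements. It therefore restricts to $a\wedge b$. Dually, a function that is not an AND restricts to $a\vee b$.

Take a GDR instance $G$. Add an AND node $g$ of infinite weight whose successors are all the nodes of $G$. Using auxiliary nodes of infinite weight and repeated arcs, make every out-degree zero or two.

Turn each node of out-degree two into a process with the appropriate restriction. Its two arguments are new resources held by its successors. Arguments fixed to 1 are new free resources. Arguments fixed to 0 are new resources held by an extra process $z$ of infinite weight. All resources wanted by $z$ are new and held by $g$. A node of out-degree zero wants only new free resources.

By monotonicity, every node in a trap obeys the successor condition for deadlocked sets. If $z$ is in a trap, then so is $g$. Hence every trap contains a deadlocked set of $G$. Conversely, a deadlocked set of $G$ becomes a trap when we add $z$, $g$ and suitable auxiliary nodes. So the two instances have the same solutions of finite weight. □

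GDR contains minimum monotone satisfying assignment: give the gates of a circuit infinite weight, and let each input wait for the output. By the result of Dinur and Safra [3], the problems in part 3 of Theorem 1 are therefore NP-hard to approximate within $2^{\log^{1-\epsilon}n}$.

### 3.4 Natural LP and Its Integrality Gap

The natural relaxation of GDR, called LP 1 in [8], minimizes $\sum_vw_vx_v$ subject to $x\ge0$ and $\sum_{v\in D}x_v\ge1$ for every minimal deadlocked set $D$.

**Theorem 4.** *The integrality gap of LP 1 on $n$ nodes is $\Theta(n)$. The lower bound holds with unit weights and bounded degrees.*

*Proof.* Killing the nodes with $x_v\ge1/n$ gives the upper bound.

For the lower bound, fix a large odd $d$. Take a $d$-regular graph on $h$ vertices whose nontrivial eigenvalues have absolute value at most $d/8$ (see [7]). By the expander mixing lemma [1], a set $X$ induces average degree at most $d|X|/h+d/8$.

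Make each vertex $v$ an OR node. For each set of $(d+1)/2$ neighbors of $v$, give $v$ a new AND successor that waits for that set. There are $n=\Theta(h)$ nodes.

A deadlocked set contains a nonempty set $X$ of vertices, each with more than $d/2$ neighbors in $X$. Hence $|X|\ge3h/8$. Setting $x_v=8/(3h)$ on all vertices gives a feasible solution of value $8/3$.

Now take an integral solution of size $s\ge1$. Each AND node has only one predecessor, which we may kill in its place. So assume that only vertices are killed. The other vertices can then be ordered so that each has more than $d/2$ neighbors that are killed or earlier.

Suppose that $s\le h/10$. The killed vertices and the first $9s$ others induce average degree at least $0.9d$. If $s\le h/100$, the mixing bound for this set is at most $d/10+d/8$, a contradiction. Thus $s>h/100$. □

**Proposition 3.** *With general weights, LP 1 has gap $n^{\Omega(1)}$ on instances with one OR node.*

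*Proof.* Li and Laekhanukit [10] construct acyclic directed Steiner tree instances on which the flow LP has polynomial gap. Take one with arc costs $c$, optimum $\tau$ and optimal fractional solution $y$. The capacities $y$ support a unit flow from the root to each terminal. We may assume that all vertices are reachable from the root.

We adapt the reduction in Theorem 4 of [8]. Each arc $e$ becomes an AND node of weight $y_e$ that waits for its tail. Each nonroot vertex becomes an AND node that waits for its incoming arcs. The root waits for a single OR node, whose successors are the terminals. All nodes other than arcs have weight 1.

By acyclicity, every deadlocked set contains the OR node, and hence a path from the root to each terminal. So $x_e=c_e/\tau$ is feasible, with value $c\cdot y/\tau$. A set of weight less than 1 contains only arcs, and it leaves a path to every terminal. These paths and the OR node form a deadlocked set. The gap is therefore at least $\tau/(c\cdot y)$. □

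## 4 Approximation Algorithms

### 4.1 Few Readers Algorithm

**Theorem 5.** *PDR for writers and $n_o$ readers has an approximation algorithm with ratio $n_o+O(\log N\log\log N)$. The same holds for GDR with $n_o$ OR nodes.*

*Proof.* First run the algorithm of [8, Theorem 9] on the writers alone. This destroys every trap consisting of writers. It costs $O(\log N\log\log N)\cdot OPT$, since an optimal solution also meets those traps.

We then maintain a set $U$ of survivors that contains every remaining trap. Initially $U$ contains all survivors. Form a digraph on $U$ and the resources. Each resource has an arc to its holder, if the holder is in $U$. Each writer in $U$ has arcs to and from every resource it wants.

While $U$ contains a reader, perform the cheapest action of the following two kinds.

1. Kill a reader in $U$.
2. Choose a reader $u\in U$ and a resource $r\in W(u)$. Kill a set of writers that separates $r$ from all readers in the digraph. Then remove $u$ from $U$ without killing it.

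Killed processes also leave $U$. The cheapest action is found by minimum vertex cut computations. There are at most $n_o$ actions.

We check that an action of the second kind preserves the invariant. Suppose that a remaining trap $T$ contains $u$. Let $Z$ be the set reachable from $r$ after the action. It contains no reader. Every resource in $Z\cap W(T)$ is held by a member of $T$ or assigned to a writer of $T$, and that process lies in $Z$. Every resource wanted by a writer in $Z$ also lies in $Z$. Thus $T\cap Z$ is a nonempty trap consisting of writers, a contradiction. At the end $U$ contains only writers, so no trap remains.

It remains to show that each action costs at most $OPT$. Let $S$ be an optimal solution. We are done if $S$ contains a reader of $U$, or if it separates a resource wanted by such a reader from all readers. Suppose that neither holds, and delete $S$ from the digraph.

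Let $T$ consist of the readers in $U$ and the writers that can still reach a reader. Every resource in $W(T)$ can reach a reader. Assign each resource in $R(T)$ to the next vertex on a shortest such path. That vertex is in $T$ and is not its holder, so it is a writer that wants the resource. Each writer in $T$ misses the next resource on its own shortest path, since that resource can only be assigned to a process still closer to the readers. Thus $T$ is a trap avoiding $S$, a contradiction. □

### 4.2 Threshold Demands Algorithm

Threshold demands are hard in general, by Proposition 2. They become much easier before any lock has been granted. The use of a dual matroid below follows Fujito's approach to node deletion problems [5].

**Theorem 6.** *Suppose that no resource is initially held, and that each process $p$ needs any $k_p$ resources of $W(p)$. If all $k_p\le k$, where $k\ge2$, then PDR has an approximation algorithm with ratio $1+\frac12+\dots+\frac1{k-1}$.*

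*Proof.* Put $a_p=k_p-1$. We claim that there is a trap exactly when some nonempty $U$ satisfies
$$|W(U)|\le\sum_{p\in U}a_p.\tag{3}$$
Every trap satisfies (3). Conversely, take a minimal nonempty $U$ satisfying (3), and suppose that it is not a trap. By Hall's theorem, there is a set $X\subseteq W(U)$ such that the processes of $U$ wanting a resource of $X$ have $\sum a_p<|X|$. Removing these processes leaves a proper subset that satisfies (3) strictly. That subset is therefore nonempty, a contradiction.

Create $a_p$ copies of the hyperedge $W(p)$ for each $p$. In the hypergraphic matroid [11], a family is independent if any $j\ge1$ of its members cover at least $j+1$ resources. Independence can be tested by bipartite matching.

By the claim, $S$ is a solution exactly when the copies belonging to survivors are independent. Equivalently, the copies belonging to $S$ span the dual matroid. Their dual rank is a monotone, integer-valued submodular function of $S$, with value at most $k-1$ on singletons. Wolsey's greedy algorithm for submodular cover [14] gives the stated ratio. □

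## 5 Discussion

For nonmatroidal demands, Theorem 3 determines the approximability up to a factor $n^\epsilon$, even with an NP oracle. For readers and writers, we determine it only relative to GDR. We do not know whether every matroidal demand admits a direct reduction to GDR like that of Proposition 1.

The dichotomy uses the assumption that requests stay pending. If a process withdraws a request as soon as that resource can no longer help it, the boundary may be different. Finding it is an open problem.
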